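# Spillover Effects without Parallel Trends: Sharp Bounds and Rate-Optimal Inference under Rare, Conditionally Independent Staggered Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences designs with spillovers assume that exposed units and distant unexposed units have parallel trends. This paper studies what can be learned without that assumption. We assume that outcomes are bounded and that spillovers are unanticipated and confined to known neighborhoods. We also assume that, given unobservables that include all potential outcomes, units adopt independently with unknown probabilities of at most a known $p<1$. Counts of nearby adopters then identify the distribution of a latent probability of remaining unexposed. We derive the sharp bounds that the joint law of a unit's outcome and counts places on total and spillover effects, and we characterize when the bounds coincide. In the rare-adoption limit they coincide whenever the local intensity of later adoption determines that of early adoption. We construct a confidence interval with finite-sample coverage on every network, whether or not this relation holds. For nonvanishing target groups and neighborhoods of $O(1/p)$ units, its expected length is $O(\sqrt p+n^{-1/4})$ if the relation is affine and $O(\sqrt p+\log\log n/\log n)$ if it is Lipschitz, where $n$ is the effective number of disjoint neighborhoods. On a network of disjoint groups, no valid interval improves either rate.

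## 1 Introduction

Spillovers create a dilemma for staggered difference-in-differences (DID) designs. Untreated units near adopters are likely to share their trends, but they are exposed to the policy. Distant units are unexposed, but there is less reason to believe that they share those trends. Tagawa (2026) identifies total and spillover effects by assuming parallel trends for comparison units observed at the counterfactual exposure. When the counterfactual is no adoption, these are the distant units.

Tagawa's application to the Community Health Centers of Bailey and Goodman-Bacon (2015) illustrates the dilemma. The estimated total and spillover effects are larger in magnitude with an exposure radius of 75 or 100 miles than with a radius of 50 miles. A wider radius may remove contamination from the comparison group. It may also move that group to remote counties with different mortality trends.

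This paper replaces parallel trends with a restriction on adoption. Conditional on unobservables that include all potential outcomes, units adopt independently, and no unit adopts with probability above a known $p<1$. The probabilities are otherwise unknown and may depend arbitrarily on trends and effects. We maintain bounded outcomes, known neighborhoods, and no anticipation. We impose no outcome model, no bound on the dimension of the confounders, and no limit on their spatial dependence.

The argument uses interference itself. One binary treatment says little about the variation of an unobserved propensity score. Exposure, however, pools many adoption decisions, and the dispersion of the number of nearby adopters reveals the distribution of the latent probability of remaining unexposed. Staggering adds further information. Units that adopt after the target date cannot yet affect outcomes, but they reveal which unexposed units were likely to have been exposed.

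We obtain three main results under these assumptions.

First, Theorem 3.4 gives the identified set implied by the joint law of a unit's outcome, covariates, and counts of nearby adopters. It applies on any network and to any set of withheld cohorts. It covers the effect on the whole population, the total effect on a withheld cohort, and, relative to no adoption, the spillover effect on never-treated units. The set is a point when the latent intensity of early adoption is a function of the latent intensity of later adoption. Whether this holds is determined by the law of the adoption data.

Second, Theorems 5.1 and 5.2 give one confidence interval that is valid in finite samples and is asymptotically contained in any neighborhood of the identified set. Suppose that the target group does not vanish and that neighborhoods contain $O(1/p)$ units. The expected length is then $O(\sqrt p+n^{-1/4})$ if expected early counts are an affine function of expected later counts, and $O(\sqrt p+\log\log n/\log n)$ if they are a Lipschitz function. The researcher need not know the function, or whether one exists.

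Third, Theorem 5.3 shows that both rates are optimal among valid intervals on a network of disjoint groups.

The approach has limits. The cap $p$ can be refuted by the data but cannot be verified. Conditional independence excludes later adoption that responds to realized earlier adoption. The rate results do not cover a vanishing cohort's own total effect. Section 3.4 reduces that effect to one they do cover, using parallel trends only between adopters and their immediate neighbors, who may be exposed. The paper is theoretical and reports no simulation or application.

### Related literature

Butts (2024), Xu (2026), and Tagawa (2026) identify effects under interference from parallel trends conditions. Huber (2026) and Celli, Cerqua and Pellegrini (2026) use several pre-treatment periods or forecasts to construct counterfactuals. Rambachan and Roth (2023) bound departures from parallel trends. These approaches restrict untreated outcome paths.

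Pollmann (2020) and Borusyak and Hull (2023) use candidate sites or an assignment process specified by the researcher. Our assumption is equivalent to a lottery among candidates who are never observed. Rambachan and Roth (2020) express DID bias as a covariance with unknown assignment probabilities. Proposition 3.2 is a version of that identity.

The closest identification results use several treatments to learn about a confounder. Zheng, D'Amour and Franks (2021) isolate the unidentified part of such problems in a copula. Wu and Franks (2026) study spatial panels with a linear factor model and Gaussian exposures. They obtain bounds, and they obtain point identification from exposures outside the neighborhood under a rank condition. Theorem 3.4 is a sharp, nonparametric counterpart for staggered adoption. Knaeble, Osting and Tshiaba (2024) bound the variance of a latent propensity using twin concordance. Eckles, Ignatiadis, Wager and Wu (2020) balance a latent confounder in regression discontinuity designs using a known noise law. Our weights solve an equation of the same kind.

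Future exposure is an established negative control (Flanders et al., 2011). Proximal methods combine negative controls with completeness or related conditions (Miao, Geng and Tchetgen Tchetgen, 2018; Egami and Tchetgen Tchetgen, 2024; Zhang, Fu and Wang, 2026). We need no negative control outcome, and coverage requires no completeness assumption.

The proofs use several known tools. These are the rearrangement inequality (Cambanis, Simons and Stout, 1976), unbiased estimation for mixed counts (Good and Toulmin, 1956), projection intervals for mixtures (Ignatiadis and Wager, 2022), testing bounds on interval length (Low, 1997), and moment matching (Wu and Yang, 2016). The exponent $1/4$ has the same origin as in Chen (1995). To our knowledge, the identified set and the matching bounds on interval length are new.

Section 2 sets up the problem. Sections 3–5 treat identification, estimation, and inference. The appendices contain the proofs.

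## 2 Setup

### 2.1 Framework

There are $N$ units and $T$ periods. Unit $i$ adopts at date $G_i\in\mathcal G=\{2,\dots,T\}\cup\{\infty\}$, and $\mathbf G=(G_1,\dots,G_N)$ is observed. The network and predetermined covariates are fixed.

Fix a target date $t\le T$. Let $Y_i(\mathbf g)$ be the change in unit $i$'s outcome from period 1 to period $t$ under profile $\mathbf g$. We observe $Y_i=Y_i(\mathbf G)$.

**Assumption 2.1 (Neighborhoods, no anticipation, and bounded outcomes).** There are known sets $B_i\ni i$ such that $Y_i(\mathbf g)$ depends on $\mathbf g$ only through $\{(j,g_j):j\in B_i,\ g_j\le t\}$. Moreover, $0\le Y_i(\mathbf g)\le1$.

Any known outcome range can be rescaled to $[0,1]$. No exposure mapping is specified within $B_i$, so effects may be nonlinear, dynamic, and different for every unit.

### 2.2 Policy effects

Let $\mathcal G_0\subseteq\{2,\dots,t\}$ be a set of withheld cohorts. Form $\mathbf G^0$ from $\mathbf G$ by replacing every date in $\mathcal G_0$ with $\infty$, and write $V_i=Y_i(\mathbf G^0)$. The choices $\mathcal G_0=\{g\}$ and $\mathcal G_0=\{2,\dots,t\}$ give Tagawa's cohort-withholding and no-adoption scenarios.

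We summarize adoption near $i$ by counts in disjoint *cells* $E_{ir}$, each a set of (unit, finite date) pairs. The index $r$ runs over $W\cup F$, which has $d$ elements.

- The *withheld cells*, $r\in W$, partition $B_i\times\mathcal G_0$.
- The *placebo cells*, $r\in F$, do not meet $B_i\times\{2,\dots,t\}$. They may contain later dates or more distant units, and $F$ may be empty.

A natural choice crosses distance rings with cohorts. Define
$$A_{ir}=\#\{j:(j,G_j)\in E_{ir}\},\qquad C_i=1\{A_{iW}=0\}.$$
A unit with $C_i=1$ is *clean*, and it satisfies $Y_i=V_i$. Let $\bar B_i$ consist of $B_i$ and all units appearing in the cells of $i$, and let $k=\max_i|\bar B_i|$.

Let $X_i=x_i(\mathbf G)$ take values in a finite set $\mathcal X$. The known function $x_i$ depends only on the retained adoptions $\{(j,g_j):j\in B_i,\ g_j\le t,\ g_j\notin\mathcal G_0\}$. It can record predetermined strata and the counterfactual exposure state.

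Variables without a unit subscript refer to a uniformly drawn unit. Let $P$ be the law of $(Y,X,A)$. Let $q$ be an affine function that is nonnegative at every possible count vector and has $\mathbb E[q(A)]>0$. The target is
$$\tau=\frac{\mathbb E[q(A)(Y-V)]}{\mathbb E[q(A)]}.$$

| $q(A_i)$ | Effect |
|---|---|
| $1$ | Effect of the withheld cohorts on the whole population |
| $1\{G_i=g\}$, with $g\in\mathcal G_0$ | Total effect $\tau^{TE}(g,t-g)$ |
| $1\{G_i=\infty\}$, with $\mathcal G_0=\{2,\dots,t\}$ | Spillover effect on never-treated units |
| Number of immediate neighbors in cohort $g\in\mathcal G_0$ | Effect on the neighbors of cohort $g$ |

The second and third choices are affine when the pairs $(i,s)$ are singleton cells. In every case the only unobserved quantity is $\theta=\mathbb E[q(A)V]$.

## 3 Identification

### 3.1 Identification assumption

**Assumption 3.1 (Capped, conditionally independent adoption).** There is an unobserved $U$ that determines all the functions $Y_i(\cdot)$. Given $U$, the dates $G_1,\dots,G_N$ are independent, and $\Pr(G_j<\infty\mid U)\le p$ for every $j$ and a known $p\in(0,1)$.

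At $p=1$ the assumption would be vacuous, since $U$ could include $\mathbf G$. It weakens as $p$ increases, so results can be reported over a range of $p$.

**Lemma 3.1 (Unobserved shortlist).** Assumption 3.1 holds if and only if the joint law of adoption and potential outcomes has the following representation. A profile $\mathbf S\in\mathcal G^N$ is drawn with arbitrary dependence across units and with the potential outcomes. Then, independently across units and of everything else, $G_j=S_j$ with probability $p$, and $G_j=\infty$ otherwise.

*Proof.* Given $U$, draw the $S_j$ independently with $\Pr(S_j=s\mid U)=\Pr(G_j=s\mid U)/p$ for finite $s$. Conversely, let $U$ consist of $\mathbf S$ and the potential outcomes. ∎

A planner may therefore shortlist sites and dates with full knowledge of future outcomes, provided that each plan has an independent chance of not being carried out. We use this representation throughout.

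Define the *latent intensity*
$$\Lambda_{ir}=p\cdot\#\{j:(j,S_j)\in E_{ir}\}.$$
Fix $L\ge pk$, and write $|\cdot|$ for the sum of the coordinates of a nonnegative vector. Then $\Lambda_i$ lies in $\mathbb L_p=\{\lambda\in(p\mathbb N)^d:|\lambda|\le L\}$, where $\mathbb N$ includes zero. Let $f_p(\cdot\mid\lambda)$ be the law of independent $\mathrm{Binomial}(\lambda_r/p,p)$ counts.

We also include the rare-adoption limit $p=0$. There $\mathbb L_0=\{\lambda\ge0:|\lambda|\le L\}$, and the counts are independent $\mathrm{Poisson}(\lambda_r)$.

For $p\in[0,1)$, let $\mathcal Q_p$ be the set of laws $Q$ of $(Y,V,X,\Lambda,A)$ on $[0,1]^2\times\mathcal X\times\mathbb L_p\times\mathbb N^d$ such that:

- (Q1) $A$ has law $f_p(\cdot\mid\Lambda)$ given $(V,X,\Lambda)$;
- (Q2) $Y=V$ when $A_W=0$;
- (Q3) $q(A)\ge0$ almost surely, and $\mathbb E[q(A)]>0$.

Appendix A shows that Assumptions 2.1 and 3.1 place the law of a uniformly drawn unit in $\mathcal Q_p$. Write $P_Q$, $\theta(Q)$, and $\tau(Q)$ for the objects induced by $Q$. The identified set is
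$$\Theta_p(P)=\{\tau(Q):Q\in\mathcal Q_p,\ P_Q=P\}.$$

### 3.2 Comparisons with clean units

Let $\gamma=-\log(1-p)/p$, with $\gamma=1$ at $p=0$. The latent probability of being clean and the latent odds weight are
$$\pi(\lambda)=\exp\Big(-\gamma\sum_{r\in W}\lambda_r\Big),\qquad \omega(\lambda)=\frac{q(\lambda)}{\pi(\lambda)}.$$
Write $\omega=\omega(\Lambda)$. Parallel trends with clean units would identify $\tau$ by
$$\tau^{PT}=\frac{\mathbb E[q(A)\{Y-m(X)\}]}{\mathbb E[q(A)]},\qquad m(x)=\mathbb E[Y\mid C=1,X=x].$$

**Proposition 3.2 (Bias of the comparison).** For every $Q\in\mathcal Q_p$, we have $\theta=\mathbb E[C\omega Y]$ and
$$\tau^{PT}-\tau=\frac{\mathbb E[C\operatorname{Cov}(\omega,Y\mid C=1,X)]}{\mathbb E[q(A)]}.$$

*Proof.* See Appendix A.

Parallel trends sets this covariance to zero. The next results determine how far the data restrict it.

### 3.3 Identification results

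Let $Z=(X,\Lambda_F)$.

**Proposition 3.3 (Identification of the latent laws).** For $Q\in\mathcal Q_p$, the law of $(X,A)$ determines the law of $(X,\Lambda)$. The law $P_Q$ determines the law of $(Y,Z)$ given $C=1$.

*Proof.* See Appendix A.

For example, $\operatorname{Var}(\Lambda_r\mid X)=\operatorname{Var}(A_r\mid X)-(1-p)\mathbb E[A_r\mid X]$.

Let $y_z(u)$ and $\omega_z(u)$ be the quantile functions of $Y$ and $\omega$ given $C=1$ and $Z=z$. Both are identified, although neither $\omega$ nor $\Lambda_F$ is observed for any unit. Define
$$\theta^+=\mathbb E\Big[C\int_0^1y_Z(u)\,\omega_Z(u)\,du\Big],\qquad \theta^-=\mathbb E\Big[C\int_0^1y_Z(1-u)\,\omega_Z(u)\,du\Big].$$

**Theorem 3.4 (Sharp bounds).** Let $p\in[0,1)$, and let $P=P_Q$ for some $Q\in\mathcal Q_p$.

(i) The identified set is
$$\Theta_p(P)=\left[\frac{\mathbb E[q(A)Y]-\theta^+}{\mathbb E[q(A)]},\ \frac{\mathbb E[q(A)Y]-\theta^-}{\mathbb E[q(A)]}\right].$$

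(ii) Suppose $p>0$ and $P$ arises on a network under Assumptions 2.1 and 3.1. Then every value in this interval is the effect in some process that satisfies both assumptions and has the same network, the same law of $\mathbf G$, and the same $P$.

(iii) The interval is a point if and only if, for almost every $z$, either $Y$ or $\omega$ is degenerate given $C=1$ and $Z=z$.

*Proof.* See Appendix A.

Sharpness is relative to $P$. Finer cells, or the outcomes of other units, may carry further information.

**Corollary 3.5 (Identification from later adopters).** In the setting of Theorem 3.4, $\tau$ is point identified if $\Lambda_W$ is a measurable function of $(X,\Lambda_F)$. For $q=1$, point identification holds for every law in $\mathcal Q_p$ with a given distribution of $(X,A)$ if and only if $|\Lambda_W|$ is such a function. Both conditions are determined by the law of $(X,A)$.

*Proof.* See Appendix A.

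**Example 3.1.** Take $p=0$, $q=1$, one withheld cell, and no covariates. Suppose the counts reveal that $\Lambda_W$ equals $\log2$ or $\log4$ with equal probability. Then $3/8$ of the units are clean. Among them, $\omega=2$ for two thirds and $\omega=4$ for one third.

Let $Y$ be binary with mean $1/2$ among clean units. Boundedness alone gives $\mathbb E[V]\in[3/16,13/16]$. Without placebo cells, Theorem 3.4 gives $[3/8,5/8]$. If a later cohort has $\Lambda_F=\Lambda_W$, then $\mathbb E[V]=\mathbb E[C\,2^{A_F}Y]$ exactly.

### 3.4 The total effect through a local comparison

Theorem 3.4 bounds a cohort's total effect directly. For that target, however, $\mathbb E[q(A)]\le p$, so the rate results below do not apply as $p\to0$. A local comparison provides another route.

Let $q(A_i)$ count the members of cohort $g\in\mathcal G_0$ in a set $R_i\subseteq B_i\setminus\{i\}$ of immediate neighbors. Let $\tau$ be the corresponding effect.

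**Proposition 3.6 (Local parallel trends).** If $\mathbb E[V\mid G=g]=\mathbb E[q(A)V]/\mathbb E[q(A)]$, then
$$\tau^{TE}(g,t-g)=\left\{\mathbb E[Y\mid G=g]-\frac{\mathbb E[q(A)Y]}{\mathbb E[q(A)]}\right\}+\tau.$$

*Proof.* Substitute the assumed equality into $\mathbb E[Y-V\mid G=g]$. ∎

The term in braces is the usual DID between adopters and their neighbors. The spillover onto those neighbors is $\tau$, which Theorem 3.4 bounds and Corollary 3.5 can identify. No trend condition involving distant units is used.

## 4 Estimation

### 4.1 Conditions

From now on we condition on $U$. Let $\mathcal M$ be the resulting class of processes. Potential outcomes are fixed and satisfy Assumption 2.1, adoption dates are independent with $\Pr(G_j<\infty)\le p$, and $\mathbb E[q(A)]>0$. Both $P$ and $\tau$ now refer to this conditional law.

The effective number of disjoint neighborhoods is
$$n=\frac{N^2}{\#\{(i,j):\bar B_i\cap\bar B_j\ne\varnothing\}}.$$
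For disjoint groups of equal size, $n$ is the number of groups.

**Assumption 4.1 (Support and positive mass).** The objects $L$, $d$, $\mathcal X$, and $q$ are fixed. Moreover, $p\le1/2$, $pk\le L$, and $\mathbb E[q(A)]\ge q_0$ for a fixed $q_0>0$.

The bound on $pk$ is an overlap condition: it keeps the probability of being clean away from zero.

Let $\mu_i=\mathbb E[A_i]$. For a map $\phi:[0,L]^F\to\mathbb R^W$, define
$$\delta(\phi)^2=\frac1N\sum_{i=1}^N\|\mu_{iW}-\phi(\mu_{iF})\|_2^2.$$
Fix $M\ge1$. Let $\delta_{\mathrm{aff}}$ be the infimum of $\delta(\phi)$ over affine maps with coefficients bounded by $M$. Let $\delta_{\mathrm{Lip}}$ be the infimum over $M$-Lipschitz maps.

**Example 4.1 (Factor structure in adoption).** Suppose $\Pr(G_j=s)=a_j^\top b_s$ for finite $s$, where the loadings $a_j$ are arbitrarily related to potential outcomes. Let the cells cross rings in $B_i$ with cohorts. If the vectors $b_s$ for $s>t$ span those for $s\in\mathcal G_0$, then $\delta_{\mathrm{aff}}=0$ for an $M$ that depends only on the $b_s$. One factor corresponds to random timing among adopters. With several factors, early and late adopters can be selected differently.

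### 4.2 A weighting estimator

The estimator regresses withheld counts on placebo counts after removing the binomial noise. Let $\mathbb E_N$ denote the sample mean and $\tilde A=(1,A_F^\top)^\top$. Set
$$(\hat b,\hat\Gamma)=\mathbb E_N[A_W\tilde A^\top]\Big\{\mathbb E_N[\tilde A\tilde A^\top]-(1-p)\operatorname{diag}(0,\mathbb E_N[A_F])\Big\}^{-1}.$$

For any $(b,\Gamma)$, the function $\omega(b+\Gamma\lambda_F,\lambda_F)$ has the form $(\beta_0+\beta^\top\lambda_F)e^{v^\top\lambda_F}$ with $v=\gamma\Gamma^\top\mathbf 1$. Define
$$w_{b,\Gamma}(a_F)=\Big(\beta_0+\sum_{r\in F}\beta_r\frac{\partial}{\partial v_r}\Big)\prod_{r\in F}\Big(1+\frac{e^{pv_r}-1}{p}\Big)^{a_r}.\tag{4.1}$$
The estimator is
$$\hat\tau=\frac{\mathbb E_N\big[\{q(A)-Cw_{\hat b,\hat\Gamma}(A_F)\}Y\big]}{\mathbb E_N[q(A)]}.$$
With $q=1$, $b=0$, one cell of each kind, and small $p$, a clean unit receives weight close to $(1+\Gamma)^{A_F}$.

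**Proposition 4.1 (Estimation error).** Consider a sequence of processes in $\mathcal M$ that satisfies Assumption 4.1 and has $n\to\infty$. Suppose the smallest eigenvalue of $N^{-1}\sum_i(1,\mu_{iF}^\top)^\top(1,\mu_{iF}^\top)$ is bounded away from zero. Then
$$\hat\tau-\tau=O_{\Pr}\big(\delta_{\mathrm{aff}}+\sqrt p+n^{-1/2}\big).$$

*Proof.* See Appendix B.

## 5 Inference

Proposition 4.1 is useful when the affine relation holds. This section constructs an interval whose coverage requires neither that relation nor the eigenvalue condition.

### 5.1 Confidence interval

For a signed measure $\nu$ on the values of $(Y,X,A)$, define
$$\|\nu\|^2=\sum_{x,a}\sqrt{|a|!}\,\Big\{\nu(X=x,A=a)^2+\int_0^1\nu(Y>y,X=x,A=a)^2\,dy\Big\}.$$
The factor $\sqrt{|a|!}$ grows fast enough to control every weight of the form (4.1), and slowly enough to have a bounded expectation.

Let $\hat P$ be the empirical law. For $\alpha\in(0,1)$, set
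$$\kappa=\sum_{j\ge0}\frac{L^j}{\sqrt{j!}},\qquad \epsilon_n=\sqrt{\frac{2\kappa}{\alpha n}}.$$
Let $\hat{\mathcal I}$ be the smallest closed interval containing
$$\{\tau(Q):Q\in\mathcal Q_p,\ \|P_Q-\hat P\|\le\epsilon_n\}.\tag{5.1}$$
The constraints are convex in $Q$, and $\tau(Q)$ is a ratio of linear functionals. An empty set rejects the model and is assigned length zero. We have not optimized the constant in $\epsilon_n$.

**Theorem 5.1 (Coverage and convergence).**

(i) For every network and every process in $\mathcal M$, $\hat{\mathcal I}$ contains $\Theta_p(P)$, and hence $\tau$, with probability at least $1-\alpha$.

(ii) Consider a sequence in $\mathcal M$ with $L$, $d$, $\mathcal X$, and $q$ fixed and $pk\le L$. Suppose $n\to\infty$, $p\to p_*\in[0,1)$, and $P$ converges weakly to a law $P_*$ under which $q(A)$ has positive mean. Then $\Theta_{p_*}(P_*)$ is nonempty. For every $\varepsilon>0$, the probability that $\hat{\mathcal I}$ lies in its $\varepsilon$-neighborhood tends to one.

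*Proof.* See Appendix C.

In particular, the interval shrinks to a point whenever the limit satisfies the sufficient condition in Corollary 3.5. No smoothness is required.

### 5.2 Length and optimality

**Theorem 5.2 (Adaptive length).** For every process in $\mathcal M$ that satisfies Assumption 4.1 and has $n\ge16$,
$$\mathbb E[\operatorname{length}\hat{\mathcal I}]\le c\left[\sqrt p+\min\Big\{\delta_{\mathrm{aff}}+n^{-1/4},\ \delta_{\mathrm{Lip}}+\frac{\log\log n}{\log n}\Big\}\right].$$
The constant $c$ depends only on $L$, $d$, $|\mathcal X|$, $q$, $q_0$, $M$, and $\alpha$.

*Proof.* See Appendix C.

For the lower bound, take $n$ disjoint groups of $k\ge2$ units, and let $B_i$ be the group of $i$. Set $p=1/k$, $L=1$, $T=3$, $t=2$, $\mathcal G_0=\{2\}$, and $q=1$. There are no covariates. The two cells count the group's adopters at dates 2 and 3.

**Theorem 5.3 (Lower bounds).** There are universal constants $c>0$ and $n_0$ with the following property. On this network, let $n\ge n_0$, and let $\mathcal I$ be any interval computed from all adoption dates and outcome changes. Suppose it covers $\tau$ with probability at least $3/4$ for every process in $\mathcal M$. Then
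$$\sup_{\mathcal M:\ \delta_{\mathrm{aff}}=0}\mathbb E[\operatorname{length}\mathcal I]\ge c\big(\sqrt p+n^{-1/4}\big),$$
$$\sup_{\mathcal M:\ \delta_{\mathrm{Lip}}=0}\mathbb E[\operatorname{length}\mathcal I]\ge c\Big(\sqrt p+\frac{\log\log n}{\log n}\Big).$$

*Proof.* See Appendix C.

The term $\sqrt p$ reflects selection that is independent across units and so leaves no clustering. The term $n^{-1/4}$ arises because regional selection of size $\varepsilon$ can create bias of order $\varepsilon$ but overdispersion of order only $\varepsilon^2$. Its gap from the term $n^{-1/2}$ in Proposition 4.1 is the cost of checking the identifying relation instead of assuming it.

## 6 Conclusion

With bounded outcomes, known neighborhoods, no anticipation, and capped, conditionally independent adoption, the adoption map limits how far clean units can differ from exposed units. The resulting bounds are sharp for the law of a unit's outcome and local counts. In the rare-adoption limit, later adopters can close them completely.

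One interval has finite-sample coverage throughout this model. For nonvanishing target groups and neighborhoods of $O(1/p)$ units, it attains the optimal worst-case rates under affine and Lipschitz relations between early and later adoption. Adoption that responds to earlier realized adoption, and spillovers that extend beyond known neighborhoods, remain outside the analysis.

## References

Bailey, M. J. and A. Goodman-Bacon (2015). The War on Poverty's experiment in public medicine: Community health centers and the mortality of older Americans. *American Economic Review* 105, 1067–1104.

Borusyak, K. and P. Hull (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91, 2155–2185.

Butts, K. (2024). Difference-in-differences with spatial spillovers. arXiv:2105.03737.

Cambanis, S., G. Simons and W. Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 285–294.

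Celli, V., A. Cerqua and G. Pellegrini (2026). Identifying treatment and spillover effects with control-based and forecast-based counterfactuals. arXiv:2607.20156.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 221–233.

Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Egami, N. and E. J. Tchetgen Tchetgen (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *Journal of the Royal Statistical Society B* 86, 487–511.

Flanders, W. D. et al. (2011). A method for detection of residual confounding in time-series and other observational studies. *Epidemiology* 22, 59–67.

Good, I. J. and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

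Huber, M. (2026). Doubly robust estimation of direct and spillover effects using multiple pre-treatment periods. arXiv:2610.37049.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association* 117, 1149–1166.

Knaeble, B., B. Osting and P. Tshiaba (2024). Partial identification of the average treatment effect with stochastic counterfactuals and discordant twins. arXiv:2407.19057.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Miao, W., Z. Geng and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Newman, D. J. and H. S. Shapiro (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*, 208–219. Birkhäuser.

Pollmann, M. (2020). Causal inference for spatial treatments. arXiv:2011.00373.

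Rambachan, A. and J. Roth (2020). Design-based uncertainty for quasi-experiments. arXiv:2008.00602.

Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90, 2555–2591.

Tagawa, H. (2026). Identification and estimation of staggered difference-in-differences with network spillovers. arXiv:2605.15119.

Wu, J. and A. Franks (2026). A latent factor panel approach to spatiotemporal causal inference. arXiv:2509.10974.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

Xu, R. (2026). Difference-in-differences with interference. *Journal of Econometrics* 257, 106304.

Zhang, Z., L. Fu and D. Wang (2026). Difference-in-differences using double negative controls and graph neural networks for unmeasured network confounding. arXiv:2601.00603.

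Zheng, J., A. D'Amour and A. Franks (2021). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.

## Appendix A. Identification proofs

**Membership in $\mathcal Q_p$.** Condition on $\mathbf S$ and the potential outcomes. The count $A_{ir}$ uses the lotteries of the units $j$ with $(j,S_j)\in E_{ir}$. These sets of units are disjoint across $r$. The pair $(V_i,X_i)$ uses only the lotteries of units $j\in B_i$ with $S_j\le t$ and $S_j\notin\mathcal G_0$, and for such units $(j,S_j)$ belongs to no cell.

Hence $A_i$ is conditionally independent of $(V_i,X_i)$ and has law $f_p(\cdot\mid\Lambda_i)$. Averaging over the conditioning variables and over $i$ gives (Q1). Assumption 2.1 gives (Q2), and (Q3) holds by the choice of $q$.

**Proof of Proposition 3.2.** By (Q1), $\mathbb E[q(A)\mid V,X,\Lambda]=q(\Lambda)$ and $\mathbb E[C\mid V,X,\Lambda]=\pi(\Lambda)$. Therefore
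$$\theta=\mathbb E[q(\Lambda)V]=\mathbb E[C\omega V]=\mathbb E[C\omega Y].$$
In the same way, $\mathbb E[q(A)m(X)]=\mathbb E[C\omega m(X)]$. The difference is $\mathbb E[C\omega\{Y-m(X)\}]$, which is the stated numerator. ∎

**Unbiased polynomials.** Let $(a)_j=a(a-1)\cdots(a-j+1)$. The Stirling numbers $\sigma_{\ell j}\ge0$ satisfy $a^\ell=\sum_{j\le\ell}\sigma_{\ell j}(a)_j$. Define
$$u_\ell(a)=\sum_{j=0}^{\ell}\sigma_{\ell j}\,p^{\ell-j}(a)_j.$$
A $\mathrm{Binomial}(K,p)$ variable has $j$th factorial moment $p^j(K)_j$, and a $\mathrm{Poisson}(\lambda)$ variable has $j$th factorial moment $\lambda^j$. Thus, for all $p\in[0,1)$,
$$\mathbb E[u_\ell(A_r)\mid\Lambda]=\Lambda_r^\ell,\qquad 0\le u_\ell(a)\le a^\ell\quad(a\in\mathbb N).\tag{A.1}$$
For a polynomial $h(\lambda)$, form $\tilde h(a)$ by replacing each power $\lambda_r^\ell$ with $u_\ell(a_r)$. Conditional independence of the counts gives $\mathbb E[\tilde h(A)\mid V,X,\Lambda]=h(\Lambda)$.

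**Proof of Proposition 3.3.** For every polynomial $h$,
$$\mathbb E[1\{X=x\}h(\Lambda)]=\mathbb E[1\{X=x\}\tilde h(A)].$$
If $h$ depends only on $\lambda_F$, then (Q2) and the conditional independence of $A_W$ and $A_F$ give
$$\mathbb E[C\,1\{Y\le y,X=x\}h(\Lambda_F)]=\mathbb E[C\,1\{Y\le y,X=x\}\tilde h(A_F)].$$
The right sides are observed. A finite measure on a compact set is determined by its polynomial moments. ∎

**Proof of Theorem 3.4.** The law of $(X,\Lambda)$ given $C=1$ is its unconditional law reweighted by $\pi(\Lambda)>0$. Together with Proposition 3.3, this shows that $y_z$, $\omega_z$, and $\theta^\pm$ depend only on $P$.

The rearrangement inequality states that the expected product of two bounded variables with quantile functions $y$ and $o$ lies between $\int_0^1y(1-u)o(u)\,du$ and $\int_0^1y(u)o(u)\,du$. Apply it given $C=1$ and $Z$. Proposition 3.2 yields $\theta^-\le\theta\le\theta^+$.

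To attain these values, let $H(\cdot\mid z)$ be the distribution function of $\omega$ given $C=1$ and $Z=z$. With an independent uniform variable $\eta$, put
$$\xi=(1-\eta)H(\omega-\mid Z)+\eta H(\omega\mid Z).$$
Given $C=1$ and $Z$, the variable $\xi$ is uniform and $\omega=\omega_Z(\xi)$. Fix $\rho\in[0,1]$. Using an independent coin, set $V'=y_Z(\xi)$ with probability $\rho$, and $V'=y_Z(1-\xi)$ otherwise.

Then $V'=\upsilon(X,\Lambda,\eta')$ for a function $\upsilon$ and independent noise $\eta'$. It is defined almost surely because $\pi>0$. Put $Y'=CV'+(1-C)Y$. The law $Q'$ of $(Y',V',X,\Lambda,A)$ satisfies (Q1)–(Q3).

The observed law is unchanged on $C=0$. Given $C=1$, the pairs $(Y',Z)$ and $(Y,Z)$ have the same law. Under both $Q$ and $Q'$, the law of $A_F$ given that pair and $C=1$ is $f_p(\cdot\mid\Lambda_F)$. Hence $P_{Q'}=P$. By Proposition 3.2, $\theta(Q')=\rho\theta^++(1-\rho)\theta^-$. This proves (i).

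For (ii), keep $\mathbf S$ and the lotteries, and draw $\eta'$ independently. Define
$$Y_i'(\mathbf g)=\begin{cases}\upsilon(x_i(\mathbf g),\Lambda_i,\eta')&\text{if }g_j\notin\mathcal G_0\text{ for all }j\in B_i,\\ Y_i(\mathbf g)&\text{otherwise.}\end{cases}$$
These potential outcomes satisfy Assumption 2.1. Together with $\mathbf S$, they are independent of the lotteries, so Assumption 3.1 holds by Lemma 3.1. Since $x_i(\mathbf G^0)=X_i$, they generate $Q'$.

For (iii), a change of variables gives
$$\theta^+-\theta^-=\mathbb E\Big[C\int_{1/2}^1\{y_Z(u)-y_Z(1-u)\}\{\omega_Z(u)-\omega_Z(1-u)\}\,du\Big].$$
Both factors are nonnegative and nondecreasing in $u$. Each is positive for $u$ near one exactly when its conditional distribution is nondegenerate. ∎

**Proof of Corollary 3.5.** If $\Lambda_W$ is a function of $Z$, so is $\omega$, and Theorem 3.4(iii) applies. For $q=1$, the weight $\omega$ is a strictly increasing function of $|\Lambda_W|$, which gives sufficiency. For necessity, take $Y=V$ uniform and independent of $(X,\Lambda,A)$. Part (iii) then requires $\omega$ to be a function of $Z$. The last claim follows from Proposition 3.3. ∎

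## Appendix B. Estimation details

Here and in the proof of Theorem 5.2, Assumption 4.1 holds. The constant $c$ may change between appearances and depends only on the fixed quantities in the relevant statement.

We first record two bounds. Let $\phi$ be bounded on $[0,L]^F$, and suppose
$$\big|\mathbb E[w(A_F)\mid\Lambda=\lambda]-\omega(\phi(\lambda_F),\lambda_F)\big|\le\varepsilon\qquad(\lambda\in\mathbb L_p).\tag{B.1}$$
For any $Q\in\mathcal Q_p$, properties (Q1) and (Q2) give
$$\theta(Q)-\mathbb E_Q[Cw(A_F)Y]=\mathbb E_Q\big[\pi(\Lambda)V\{\omega(\Lambda)-\mathbb E[w(A_F)\mid\Lambda]\}\big].$$
The function $\omega$ is Lipschitz on bounded sets, uniformly in $p\le1/2$. Hence, with $c$ also depending on the bound for $\phi$,
$$\big|\theta(Q)-\mathbb E_Q[Cw(A_F)Y]\big|\le\varepsilon+c\big\{\mathbb E_Q\|\Lambda_W-\phi(\Lambda_F)\|_2^2\big\}^{1/2}.\tag{B.2}$$

Next, for a process in $\mathcal M$, use the independent shortlist from the proof of Lemma 3.1. Call the resulting law $Q_0$. Each $\Lambda_{ir}/p$ is a sum of independent indicators with mean $\mu_{ir}/p$. Thus $\mathbb E\|\Lambda_i-\mu_i\|_2^2\le p|\mu_i|\le pL$. For $\phi$ in either class of Section 4.1, the triangle inequality gives
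$$\big\{\mathbb E_{Q_0}\|\Lambda_W-\phi(\Lambda_F)\|_2^2\big\}^{1/2}\le\delta(\phi)+c\sqrt p.\tag{B.3}$$

Finally, the binomial generating function shows that the product in (4.1) has conditional mean $e^{v^\top\Lambda_F}$. Differentiating in $v$ shows that $w_{b,\Gamma}$ satisfies (B.1) with $\varepsilon=0$ and $\phi(\lambda_F)=b+\Gamma\lambda_F$. For $(b,\Gamma)$ in a bounded set, this weight and its gradient in $(b,\Gamma)$ are bounded by $c^{1+|a_F|}$.

**Proof of Proposition 4.1.** For $c\ge1$, we have $\mathbb E[c^{|A_i|}]\le e^{(c-1)L}$. The observations of two units are independent when their sets $\bar B_i$ are disjoint. The sample mean of any function bounded by $c^{1+|A|}$ therefore has variance $O(1/n)$.

Let $\tilde\Lambda=(1,\Lambda_F^\top)^\top$. The two sample matrices defining $(\hat b,\hat\Gamma)$ have expectations $\mathbb E[\Lambda_W\tilde\Lambda^\top]$ and $\mathbb E[\tilde\Lambda\tilde\Lambda^\top]$. By Jensen's inequality, the second dominates the matrix in the eigenvalue condition. Thus $(\hat b,\hat\Gamma)$ is within $O_{\Pr}(n^{-1/2})$ of the least squares coefficients $(b,\Gamma)$ of $\Lambda_W$ on $\tilde\Lambda$, and these coefficients are bounded.

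The gradient bound and the variance bound give
$$\mathbb E_N[Cw_{\hat b,\hat\Gamma}(A_F)Y]=\mathbb E[Cw_{b,\Gamma}(A_F)Y]+O_{\Pr}(n^{-1/2}).$$
Least squares minimizes the left side of (B.3) over affine maps. By (B.2), the expectation above is therefore within $c(\delta_{\mathrm{aff}}+\sqrt p)$ of $\theta$. The other two sample means in $\hat\tau$ have errors $O_{\Pr}(n^{-1/2})$, and $\mathbb E[q(A)]\ge q_0$. ∎

## Appendix C. Inference proofs

**Proof of Theorem 5.1.** The norm $\|\cdot\|$ comes from an inner product. The point mass at $(Y_i,X_i,A_i)$ has squared norm at most $2\sqrt{|A_i|!}$. Since $\Pr(|A_i|=j)\le L^j/j!$, its expected squared norm is at most $2\kappa$. The centered point masses of units with disjoint sets $\bar B_i$ are independent. Hence
$$\mathbb E\|\hat P-P\|^2\le2\kappa/n.\tag{C.1}$$
By Markov's inequality, $\|\hat P-P\|\le\epsilon_n$ with probability at least $1-\alpha$. On that event, every $Q\in\mathcal Q_p$ with $P_Q=P$ is feasible in (5.1). This proves (i).

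For (ii), with probability tending to one, every feasible $Q$ satisfies $\|P_Q-P\|\le\epsilon_n+n^{-1/4}$. The set $\Theta_{p_*}(P_*)$ is an interval by Theorem 3.4. It therefore suffices to show that any sequence $Q\in\mathcal Q_p$ with $\|P_Q-P\|\to0$ has a subsequence along which $\tau(Q)$ converges to a point of that set. Applying this to the true laws also gives nonemptiness.

Such a sequence is tight, because $\mathbb E_Q|A|\le L$ and the other variables are bounded. Let $Q_*$ be a subsequential weak limit. Its latent intensity lies in $\mathbb L_{p_*}$. The probabilities of the counts can be written as
$$f_p(a\mid\lambda)=\prod_r\frac{\lambda_r(\lambda_r-p)\cdots(\lambda_r-(a_r-1)p)}{a_r!\,(1-p)^{a_r}}\,e^{-\gamma\lambda_r}.$$
This expression is jointly continuous on $[0,1)\times\mathbb L_0$. For continuous $h$, the identity
$$\mathbb E_Q[h(V,X,\Lambda)1\{A=a\}]=\mathbb E_Q[h(V,X,\Lambda)f_p(a\mid\Lambda)]$$
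therefore passes to the limit, which gives (Q1). Property (Q2) and $q(A)\ge0$ are closed conditions.

Convergence in $\|\cdot\|$ controls the integral of $h(Y)1\{X=x,A=a\}$ for every continuously differentiable $h$. Hence $P_{Q_*}=P_*$ and $Q_*\in\mathcal Q_{p_*}$. Finally, $\mathbb E_Q|A|^2\le L+L^2$ gives uniform integrability, so $\tau(Q)\to\tau(Q_*)$. ∎

**Proof of Theorem 5.2.** For a function $\psi$ of the counts, define $\|\psi\|_*^2=\sum_a\psi(a)^2/\sqrt{|a|!}$. The identity $Y=\int_0^11\{Y>y\}\,dy$ and the Cauchy–Schwarz inequality give
$$\Big|\int\psi(A)\,d\nu\Big|+\Big|\int\psi(A)Y\,d\nu\Big|\le c\|\psi\|_*\|\nu\|.\tag{C.2}$$
Put $\Delta=\epsilon_n+\|\hat P-P\|$. Every feasible $Q$ has $\|P_Q-P\|\le\Delta$, and $\mathbb E\Delta\le cn^{-1/2}$ by (C.1).

*Step 1: a general bound.* Let $\phi$ be a polynomial map bounded by $c$ on $[0,L]^F$, and let $w$ satisfy (B.1). Set $h(\lambda)=\|\lambda_W-\phi(\lambda_F)\|_2^2$ and $e_0^2=\mathbb E_{Q_0}[h(\Lambda)]$. Since $\mathbb E_Q[h(\Lambda)]=\mathbb E_Q[\tilde h(A)]$, every feasible $Q$ satisfies
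$$\mathbb E_Q[h(\Lambda)]\le e_0^2+c\|\tilde h\|_*\Delta.$$
Apply (B.2) to both $Q$ and $Q_0$, and apply (C.2) to $Cw$. This gives
$$|\theta(Q)-\theta(Q_0)|\le2\varepsilon+c\big\{e_0+(\|\tilde h\|_*\Delta)^{1/2}+\|w\|_*\Delta\big\}.$$
By (C.2), the means of $q(A)$ and $q(A)Y$ under $Q$ and $Q_0$ differ by at most $c\Delta$. Writing $\chi(Q)=\mathbb E_Q[q(A)Y]-\theta(Q)$, we have
$$\tau(Q)-\tau(Q_0)=\frac{\chi(Q)-\chi(Q_0)-\tau(Q)\{\mathbb E_Q[q(A)]-\mathbb E_{Q_0}[q(A)]\}}{\mathbb E_{Q_0}[q(A)]}.$$
Here $|\tau(Q)|\le1$, and the denominator is at least $q_0$. Consequently,
$$\mathbb E[\operatorname{length}\hat{\mathcal I}]\le c\big\{\varepsilon+e_0+\|\tilde h\|_*^{1/2}n^{-1/4}+(1+\|w\|_*)n^{-1/2}\big\}.\tag{C.3}$$

*Step 2: affine maps.* Take $w=w_{b,\Gamma}$, so that $\varepsilon=0$. Both $w$ and $\tilde h$ are bounded by $c^{1+|a|}$, so their dual norms are bounded. By (B.3), $e_0\le\delta(\phi)+c\sqrt p$. Taking the infimum over $\phi$ in (C.3) gives the first bound.

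*Step 3: norms of polynomials.* Let $h$ be any polynomial bounded by $c$ on $[0,L]^d$, of degree at most $2D$ in each variable, with $D\ge2$. Its coefficients in the tensor Chebyshev basis are at most $2^dc$ in absolute value. The Chebyshev recurrence shows that its absolute monomial coefficients sum to at most $c^D$.

By (A.1), $|\tilde h(a)|\le c^D(1+|a|)^{2dD}$. At most $(1+j)^d$ count vectors have $|a|=j$. Using $x^\ell\le\ell!\,e^x$ with $\ell=d+4dD$, we obtain
$$\|\tilde h\|_*^2\le c^D\,\ell!\sum_{j\ge0}\frac{e^{1+j}}{\sqrt{j!}}\le e^{cD\log D}.\tag{C.4}$$

*Step 4: Lipschitz maps.* Let $\phi$ be $M$-Lipschitz. Clipping its values to $[0,L]^W$ preserves this property and does not increase $\delta(\phi)$.

Jackson's theorem states that a Lipschitz function on a cube can be approximated uniformly within $c/D$ by a polynomial of degree at most $D$ in each variable. The constant depends only on the cube and the Lipschitz constant (Newman and Shapiro, 1964). Let $\phi_D$ and $o_D$ be such approximations to $\phi$ and to $\omega(\phi(\lambda_F),\lambda_F)$.

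Apply Step 1 with the map $\phi_D$ and the weight $w=\tilde o_D$. Then $\varepsilon\le c/D$, and (B.3) gives $e_0\le\delta(\phi)+c\sqrt p+c/D$. Choose $D=\lfloor c_1\log n/\log\log n\rfloor$, with $c_1$ small enough that (C.4) bounds both dual norms by $n^{1/4}$. Inequality (C.3) becomes
$$\mathbb E[\operatorname{length}\hat{\mathcal I}]\le c\{\delta(\phi)+\sqrt p+D^{-1}+n^{-1/8}\},$$
which gives the second bound. If $D<2$, then $n$ is bounded, and the claim follows because the length is at most two. ∎

**Proof of Theorem 5.3.** We compare two priors on $\mathcal M$, each independent and identically distributed across groups.

A group first draws its members' adoption probabilities. Let $\pi$ now denote its resulting probability of having no adoption at date 2. All members have outcome $V\in\{0,1\}$ if there is no such adoption, and outcome $R\in\{0,1\}$ otherwise. The variable $R$ is an independent fair coin. Given the adoption probabilities, $V=1$ with probability $1/2+h$, where $h$ is a function of those probabilities with $|h|\le1/2$ and $\mathbb E[\pi h]=0$.

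Indexing groups by $b$, the effect is
$$\tau=\frac1n\sum_{b=1}^n(1-\pi_b)(R_b-V_b).$$
Its prior mean is $-\mathbb E[h]$, and its prior variance is at most $1/n$. The null prior always has $h=0$. Let $\Delta=|\mathbb E[h]|$ under the alternative prior.

Suppose $\Delta\ge16/\sqrt n$ and the two laws of the data are within $1/4$ in total variation. Under either prior, Chebyshev's inequality and coverage imply that $\mathcal I$ comes within $\Delta/4$ of that prior's mean with probability at least $11/16$. Under the null prior, it therefore comes that close to both means with probability at least $11/16+7/16-1=1/8$. Some process in the support of the null prior then satisfies
$$\mathbb E[\operatorname{length}\mathcal I]\ge\Delta/16.\tag{C.5}$$

In the first two constructions, nobody adopts at date 3. Under the null prior, every unit adopts at date 2 with probability $p/2$. Thus $\mu_{iW}=1/2$ and $\delta_{\mathrm{aff}}=\delta_{\mathrm{Lip}}=0$. Under the alternative prior, set
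$$\zeta=\operatorname{sign}(\pi-\mathbb E\pi),\qquad h=\frac14\Big(\zeta-\frac{\mathbb E[\pi\zeta]}{\mathbb E\pi}\Big).$$
Then $\mathbb E[\pi h]=0$ and $\Delta\ge\mathbb E|\pi-\mathbb E\pi|/4$. Under both priors, each group's observed outcome is a fair coin independent of its adoption pattern. Only the laws of adoption need to be compared. We repeatedly use $(1-p)^k\ge1/4$.

*(a) The term $n^{-1/4}$.* Let $\varepsilon=n^{-1/4}/2$. Under the alternative, a group draws a uniform sign $s$, and each member adopts with probability $(1+\varepsilon s)p/2$. The two values of $\pi$ differ by at least $\varepsilon/4$, so $\Delta\ge\varepsilon/32$.

With an independent copy $s'$, the chi-square divergence for one group satisfies
$$1+\chi^2=\mathbb E\Big[\Big(1+\frac{ss'\varepsilon^2p}{2-p}\Big)^k\Big]\le\cosh(\varepsilon^2)\le e^{\varepsilon^4/2}.$$
The total variation distance for $n$ groups is at most $\frac12(e^{1/32}-1)^{1/2}<1/4$. For large $n$, (C.5) gives a lower bound $cn^{-1/4}$.

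*(b) The term $\sqrt p$.* Under the alternative, each unit independently receives adoption probability $0$ or $p$ with equal chance. The law of the data is exactly the null law. Here $\pi=(1-p)^K$ with $K\sim\mathrm{Binomial}(k,1/2)$. For an independent copy $(K',\pi')$,
$$\mathbb E|\pi-\mathbb E\pi|\ge\tfrac12\mathbb E|\pi-\pi'|\ge\tfrac p8\,\mathbb E|K-K'|\ge\tfrac p8\sqrt{k/6}.$$
The last step uses Hölder's inequality, together with $\mathbb E(K-K')^2=k/2$ and $\mathbb E(K-K')^4\le3k^2/4$. Thus $\Delta\ge c\sqrt p$.

If $\Delta\ge16/\sqrt n$, apply (C.5). Otherwise $\sqrt p=O(n^{-1/2})$, and (a) already gives a bound of order $\sqrt p$. This proves the affine claim and the term $\sqrt p$ in the Lipschitz claim.

*(c) The logarithmic term.* Let $D=\lceil2\log n/\log\log n\rceil$. If $k<D+1$, the term $\sqrt p$ already dominates. Otherwise put $m=\lfloor k/(D+1)\rfloor$, so that
$$\frac1{2(D+1)}\le mp\le\frac1{D+1}.$$

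Under both priors, a group draws $J\sim\mathrm{Binomial}(D,1/2)$. A uniformly chosen set of $mJ$ members receives probability $p$ of adopting at date 3. If $J$ is odd, a further uniformly chosen set of $m$ members receives probability $p$ of adopting at date 2. All other adoption probabilities are zero. Then $\mu_W$ is the distance from $\mu_F=mpJ$ to $2mp\mathbb Z$, so $\delta_{\mathrm{Lip}}=0$.

Under the alternative, take $h=(-1)^J/(8\pi)$. Then $|h|\le1/2$, $\mathbb E[\pi h]=0$, and
$$\Delta=\frac{(1-p)^{-m}-1}{16}\ge\frac1{32(D+1)}.$$

The two laws of a group's data agree when $A_W>0$. When $A_W=0$, the set of later adopters is uniform given its size and the outcome. The total variation distance for one group is therefore
$$\frac18\sum_a\big|\mathbb E[(-1)^J\Pr(A_F=a\mid J)]\big|.$$
The quantities inside the absolute values are the coefficients of the polynomial
$$\Big\{\frac{1-(1-p+pz)^m}{2}\Big\}^D.$$
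The absolute coefficients of the polynomial in braces sum to $1-(1-p)^m\le1/(D+1)$, and this sum is submultiplicative. The distance for $n$ groups is thus at most $n(D+1)^{-D}/8$, which is below $1/4$ for large $n$. Inequality (C.5) gives a lower bound $c\log\log n/\log n$, which completes the proof. ∎
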